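# Splitting Methods for Sums of Semialgebraic Monotone Operators

Claude

*Autonomous unpublished manuscript*

We study the Douglas–Rachford method, and other averaged resolvent splittings, for semialgebraic maximal monotone operators on $\mathbb R^d$ whose domains have a common point. No qualification condition is imposed. Either the computed points tend to infinity, or they approach the zero set of the variational sum, and the second case occurs whenever this set is nonempty and bounded. For semialgebraic lower semicontinuous convex functions with a proper sum, the objective values always have a limit (possibly $-\infty$), which lies between the dual and primal optimal values. The proofs use transseries to show that the orbits of a semialgebraic nonexpansive map stay within bounded distance of a non-oscillating curve.

*Keywords:* Monotone operator, variational sum, fuzzy sum rule, qualification condition, Douglas–Rachford method, Hardy field

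*2020 Mathematics Subject Classification:* 47H05, 47H09, 49J52, 90C25, 03C64

## 1. Introduction

Attouch, Baillon and Théra [4], Thibault [16] and Jules and Lassonde [11] showed that the subdifferential of a sum of convex functions can be recovered from those of its terms even when the exact sum rule fails. By [11, Corollary 4.4], a point $x\in\mathbb R^d$ minimizes a proper sum $f_1+\dots+f_k$ of lower semicontinuous convex functions exactly when there are subgradients $a_{i,n}\in\partial f_i(x_{i,n})$ with

$$x_{i,n}\to x,\quad f_i(x_{i,n})\to f_i(x),\quad \sum_i a_{i,n}\to0,\quad \operatorname{diam}(x_{1,n},\dots,x_{k,n})\,\|a_{i,n}\|\to0. \tag{1}$$

For maximal monotone operators, the corresponding substitute for the pointwise sum is the variational sum of [4]. Our aim is to show that, for semialgebraic data, these generalized sums are what splitting algorithms compute. Semialgebraic data include all semidefinite programs.

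The basic algorithm is the Douglas–Rachford method of Lions and Mercier [12]. With $\gamma>0$ and $0<\rho<2$, it reads

$$x_{1,n}=J_{\gamma A_1}\zeta_n,\qquad x_{2,n}=J_{\gamma A_2}(2x_{1,n}-\zeta_n),\qquad \zeta_{n+1}=\zeta_n+\rho(x_{2,n}-x_{1,n}). \tag{2}$$

Its classical theory starts from a zero of the pointwise sum $A_1+A_2$, and qualification conditions serve to provide one. If there is none, then $\|\zeta_n\|\to\infty$. For convex minimization without duality gap, Ryu, Liu and Yin [15] proved that the averages and the lower limit of the objective values are nevertheless correct.

We prove three results on the iterates themselves, for semialgebraic data on $\mathbb R^d$ and a class of averaged schemes containing (2).

- For maximal monotone operators with a common domain point, the points $x_{i,n}$ approach the zero set of the variational sum as soon as this set is nonempty and bounded (Theorem 4.1).
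- For variational inequalities with continuous monotone maps and a nonempty bounded solution set, the algorithm also produces the last condition in (1) (Theorem 4.3).
- For convex functions with a proper sum and no duality gap, the objective values converge to the optimal value. The primal and dual solution sets may be empty or unbounded. With a gap, the values still have a limit (Theorem 4.5).

All three come from one formula. If $(z_n)$ is an orbit of a semialgebraic averaged map, then for some $\alpha\in[\frac12,1]$,

$$n(z_{n+1}-z_n)=\alpha z_n+o(\|z_n\|+\sqrt n). \tag{3}$$

Thus the $n$-th iterate almost solves a penalized problem with parameter $n/\alpha$, and penalized problems are what define the variational sum.

Formula (3) is proved in Section 2. Section 3 describes the schemes and the variational sum, and Section 4 draws the conclusions. We do not claim convergence to a single point when there are several solutions, and we do not treat data that are not semialgebraic.

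**Notation.** Throughout, $X=\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Operators are identified with their graphs, and $J_A=(I+A)^{-1}$. An operator or a map is *semialgebraic* if its graph is, and a function $X\to\mathbb R\cup\{\infty\}$ is semialgebraic if its epigraph is. We use freely the Tarski–Seidenberg principle and the fact that bounded semialgebraic curves have limits [8].

A map $T$ is *averaged* if, for some $\theta>0$ and with $G=I-T$,

$$\|Tz-Tz'\|^2+\theta\|Gz-Gz'\|^2\le\|z-z'\|^2\qquad\forall z,z'. \tag{4}$$

Elements of $X^k$ are written $\mathbf x=(x_1,\dots,x_k)$, and $\hat x=(x,\dots,x)$ for $x\in X$. The letter $C$ denotes constants which may change from line to line.

## 2. Orbits of semialgebraic nonexpansive maps

### 2.1. Hardy fields and transseries

A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions which is closed under differentiation. Each of its elements has eventually constant sign, is eventually monotone, and has a limit in $[-\infty,\infty]$.

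In an ordered field containing $\mathbb R$, we write $f\preceq g$ if $|f|\le a|g|$ for some real $a>0$, and $f\prec g$ if $|f|<a|g|$ for all real $a>0$. We write $f\asymp g$ if $f\preceq g\preceq f$, and call $g$ *infinite* if $g\succ1$. For vectors, these relations refer to the Euclidean norm.

We need the following known facts about the field $\mathbb T$ of logarithmic-exponential transseries.

**(T1)** [2, Appendix A] $\mathbb T$ is a real closed ordered differential field with constant field $\mathbb R$ and an increasing logarithm satisfying $(\log g)'=g'/g$. If $g$ is positive infinite, then so is $\log g$, and $g'>0$. There is a positive infinite element $\ell_0$ with $\ell_0'=1$ such that, putting $\ell_{n+1}=\log\ell_n$, every positive infinite element exceeds some $\ell_n$.

**(T2)** [2, Appendix A] For each $n$, $\mathbb T$ contains as a differential subfield the Hahn field $K_n$ of series in the monomials $\ell_0^{a_0}\cdots\ell_n^{a_n}$, $a_i\in\mathbb R$, ordered lexicographically. This field is real closed. It is spherically complete: every nested family of balls $\{b\mid b-c\preceq\mathfrak m\}$ has a common point.

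**(T3)** [2, Section 10.5, Chapter 15 and Section 16.2] $\mathbb T$ is existentially closed among pre-$H$-fields. Explicitly, let $L$ be an ordered differential field extension of $\mathbb T$, and let $\mathcal O$ be a convex subring of $L$ with $\mathcal O\cap\mathbb T=\{f\in\mathbb T\mid f\preceq1\}$. Suppose that for all $g>\mathcal O$ and $f\in\mathcal O$, we have $g'>0$ and $f'g/g'$ lies in the maximal ideal of $\mathcal O$. Consider a finite system of differential polynomial equations and inequalities over $\mathbb T$, in which some unknowns are required to lie in $\mathcal O$. If it has a solution in $L$, then it has one in $\mathbb T$.

**(T4)** ([10] with [2, Section 16.2]; see also [3]) There is a Hardy field $\mathcal H\supset\mathbb R(t)$ which satisfies the same first-order sentences as $\mathbb T$ in the language of ordered differential fields.

We fix such a field $\mathcal H$. It is real closed. Hence, if $c\in\mathcal H^D$ and $\varphi$ is a real semialgebraic function defined along $c$, then $\varphi\circ c\in\mathcal H$.

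Let $g\in\mathbb T$ be positive infinite. Applying (T1) to $ag\pm f$ with real $a>0$, we get

$$f\preceq g\Rightarrow f'\preceq g',\qquad f\prec g\Rightarrow f'\prec g'.$$

Using this with $\log g$ in place of $g$, we also get

$$f\preceq 1\Rightarrow f'\prec g'/g,\qquad 1\prec f\preceq g\Rightarrow f'/f\preceq g'/g.$$

In particular,

$$u\preceq g\quad\Longrightarrow\quad u'-\frac{g'}{g}\,u=g\,(u/g)'\prec g'. \tag{5}$$

### 2.2. A non-oscillating approximate orbit

In this subsection and the next, $T:\mathbb R^D\to\mathbb R^D$ is semialgebraic and nonexpansive for some norm $N$. We put $G=I-T$ and let $z_{n+1}=Tz_n$ be any orbit.

**Proposition 2.1.** *There is $c\in\mathcal H^D$ such that $c'+G(c)$ is integrable near $+\infty$.*

**Proof.** For $\kappa>0$, the map $\kappa I+G=(1+\kappa)I-T$ is onto by the contraction principle, and it expands $N$-distances by a factor at least $\kappa$. So there is a real $C$, independent of $\kappa$, with

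$$\kappa\|x-y\|\le C\,\|\kappa(x-y)+G(x)-G(y)\|. \tag{6}$$

By the Tarski–Seidenberg principle, $G$ extends to every real closed field containing $\mathbb R$, and both properties hold there for all positive $\kappa$ in that field. They are the only properties of the semialgebraic map $G$ that we use. Write $E(c)=c'+G(c)$.

*Step 1. For each $n$ there is $c\in K_n^D$ with $E(c)\preceq\ell_n'$.*

We work in $K_n$. If the first nonzero exponent of an infinite monomial $\mathfrak m$ has index $i$, then $\mathfrak m'/\mathfrak m\asymp1/(\ell_0\cdots\ell_i)$.

We attach an infinite monomial $\mathfrak m(c)$ to each $c\in K_n^D$. If $E(c)\preceq\ell_n'$, put $\mathfrak m(c)=\ell_n$. Otherwise
$$E(c)\asymp\ell_0^{a_0}\cdots\ell_n^{a_n}\succ\ell_n'=1/(\ell_0\cdots\ell_{n-1}).$$
There is then a first index $i$ with $a_i\ne-1$, and $a_i>-1$. Let $\mathfrak m(c)$ be the product of this monomial by $\ell_0\cdots\ell_i$, so that $\mathfrak m(c)'\asymp E(c)$. In both cases, $\mathfrak m(c)$ is the least monomial $\mathfrak m\succeq\ell_n$ with $E(c)\preceq\mathfrak m'$.

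We claim that $\mathfrak m(c_1)\preceq\mathfrak m(c_2)$ implies $c_1-c_2\preceq\mathfrak m(c_2)$. If not, $u=c_1-c_2\asymp\mathfrak m$ for a monomial $\mathfrak m\succ\mathfrak m(c_2)$. With $\kappa=\mathfrak m'/\mathfrak m$, (5) gives
$$\kappa u+G(c_1)-G(c_2)=\kappa u-u'+E(c_1)-E(c_2)\prec\mathfrak m'\asymp\kappa u,$$
contrary to (6).

The balls $\{b\mid b-c\preceq\mathfrak m(c)\}$ are therefore nested. By (T2), applied to each coordinate, there is $b\in K_n^D$ with
$$b-c\preceq\mathfrak m(c)\qquad\forall c\in K_n^D.$$

The quotients $\mathfrak m(c)'/\mathfrak m(c)$ fall into finitely many $\asymp$-classes. Choose $\mathfrak m_0$ among the monomials $\mathfrak m(c)$ so that $\kappa=\mathfrak m_0'/\mathfrak m_0$ is in the smallest of these classes. If there is a least $\mathfrak m(c)$, it has this property, and we take it for $\mathfrak m_0$. By surjectivity, there is $u\in K_n^D$ with
$$\kappa u+G(b+u)=-b',\qquad\text{so that}\qquad E(b+u)=u'-\kappa u.$$

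Let $c$ satisfy $\mathfrak m:=\mathfrak m(c)\preceq\mathfrak m_0$. Then $\mathfrak m'/\mathfrak m\asymp\kappa$, and
$$\kappa(b+u-c)+G(b+u)-G(c)=\kappa(b-c)-(b-c)'-E(c)\preceq\mathfrak m'.$$
By (6), $b+u-c\preceq\mathfrak m$. Hence $u\preceq\mathfrak m$ and $E(b+u)\preceq\mathfrak m'$.

It follows that $\mathfrak m(b+u)$ is the least of all the $\mathfrak m(c)$, so it equals $\mathfrak m_0$. Since $u\preceq\mathfrak m_0$, (5) gives the strict relation $E(b+u)\prec\mathfrak m_0'$. By the definition of $\mathfrak m(b+u)$, this is possible only if $E(b+u)\preceq\ell_n'$.

*Step 2. There are $c\in\mathbb T^D$ and $m\in\mathbb T$ with $m\preceq1$ and $\|E(c)\|\le m'$.*

Step 1, applied with $n+1$, gives $c_n\in\mathbb T^D$ with $\|E(c_n)\|\le\ell_n'$. Let $L$ be the ultrapower of $\mathbb T$ along a nonprincipal ultrafilter on $\mathbb N$. Put
$$\mathcal O=\{f\in L\mid |f|<\ell_n\ \text{ for all } n\}.$$
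This is a convex subring, and $\mathcal O\cap\mathbb T=\{f\in\mathbb T\mid f\preceq1\}$ by (T1). The classes $c$ and $m$ of the sequences $(c_n)$ and $(\ell_n)$ satisfy
$$m\in\mathcal O,\qquad\|E(c)\|\le m'.$$
Since $G$ is semialgebraic, it remains only to check the hypotheses of (T3).

By (T1), the following implications hold in $\mathbb T$, hence in $L$:
$$g\ge\ell_n\ \Rightarrow\ g'/g>\tfrac12\ell_{n+1}',\qquad\quad |f|<\ell_{n+3}\ \Rightarrow\ |f'|<\ell_{n+2}'=\ell_{n+1}'/\ell_{n+1}.$$
Let $g>\mathcal O$ and $f\in\mathcal O$. Then $g\ge\ell_n$ for some $n$, so $g'>0$ and $|f'g/g'|<2/\ell_{n+1}$. The last element lies in the maximal ideal of $\mathcal O$, as required.

*Step 3. Transfer to $\mathcal H$.*

Let $\Psi(\cdot,\cdot,a)$ be a formula defining the graph of $G$, with real parameters $a$. Steps 1 and 2 prove the following sentence in $\mathbb T$. For all constants $a$ and $C$, if $\Psi(\cdot,\cdot,a)$ defines a map $G$ such that $\kappa I+G$ is onto and satisfies (6) for all $\kappa>0$, then there are $c$, $m$ and a constant $C_1$ with $|m|\le C_1$ and $\|c'+G(c)\|\le m'$.

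This sentence is first order, since constants are the elements with derivative zero. By (T4) it holds in $\mathcal H$. There $m$ is a bounded nondecreasing germ, so $m'$ is integrable. □

We now fix such a curve $c$ and put $e=c'+G(c)$. The germ $\|e\|$ is monotone and integrable. Hence $\sum_n\|e(n)\|<\infty$ and $te(t)\to0$. Here and below, integers are taken large enough for the germs to be defined.

**Proposition 2.2.** *The sequence $(z_n-c(n))_n$ is bounded.*

**Proof.** As $s\searrow0$ we have $c(t+s)=(1-s)c(t)+s\,(Tc(t)+e(t))+o(s)$. So the upper right derivative of $N(c(t))$ is at most $N(T0)+N(e(t))$, and $c(t)=O(t)$. Each coordinate of $c'$ is thus eventually monotone with a finite limit. Consequently
$$\delta_n:=c(n+1)-Tc(n)=c(n+1)-c(n)-c'(n)+e(n)$$
is absolutely summable. The result follows from
$$N(z_{n+1}-c(n+1))\le N(z_n-c(n))+N(\delta_n).\qquad\square$$

### 2.3. Case of averaged maps

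The next proposition is the precise form of (3).

**Proposition 2.3.** *Suppose moreover that $T$ is averaged. Then one of the following holds:*

(I) *there is $\beta\in\mathbb R^D$ such that*
$$z_n/\sqrt n\to\beta,\qquad 2\sqrt n\,(z_{n+1}-z_n)\to\beta,\qquad 2\sqrt n\,G(c(n))\to-\beta;$$

(II) *$\|z_n\|/\sqrt n\to\infty$, and $n(z_{n+1}-z_n)=\alpha z_n+o(\|z_n\|)$ for some $\alpha\in[\frac12,1]$.*

**Proof.** Put $v_n=z_{n+1}-z_n=-Gz_n$ and $d_n=\|z_n-c(n)\|$. By (4),
$$\theta\|Gz_n-Gc(n)\|^2\le d_n^2-d_{n+1}^2+2d_{n+1}\|\delta_n\|.$$
Since $(d_n)$ is bounded and $Gc(n)=e(n)-c'(n)$, we obtain $\sum_n\|v_n-c'(n)\|^2<\infty$. The sequence $\|v_n\|$ is nonincreasing. Comparing it with the smallest term of this series over the indices in $[(1-\varepsilon)n,n]$, we find for each $\varepsilon\in(0,1)$

$$\|v_n\|\le\max_{(1-\varepsilon)n\le t\le n}\|c'(t)\|+o(1/\sqrt n). \tag{7}$$

Let $h=\|c\|\in\mathcal H$. Suppose first that $h(t)/\sqrt t\to0$. Each coordinate of $\sqrt t\,c'(t)$ has a limit, which must then be $0$. By (7), (I) holds with $\beta=0$.

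Otherwise $h(t)/\sqrt t$ has a limit in $(0,\infty]$. The germ $th'/h$ has a limit $\alpha$, which equals $\lim\log h/\log t$ and so lies in $[\frac12,1]$. The curve $c/h$ converges to a unit vector $u$. Each coordinate of $t(c/h)'$ has a limit, which is $0$ because $c/h$ is bounded. Therefore
$$c(t)=h(t)(u+o(1)),\qquad tc'(t)=h(t)(\alpha u+o(1)),$$
and $h(st)/h(t)\to s^\alpha$ locally uniformly in $s>0$.

Put $w_n=nv_n/h(n)$. Letting $\varepsilon\searrow0$ in (7) gives $\limsup_n\|w_n\|\le\alpha$. On the other hand $G$ is monotone, so for $t=(1+\varepsilon)n$,
$$\langle v_n-c'(t)+e(t),\,c(t)-z_n\rangle\ge0.$$
By Proposition 2.2, $(c(t)-z_n)/h(n)\to((1+\varepsilon)^\alpha-1)u$. Multiplying the inequality by $n/h(n)^2$, we deduce
$$\liminf_n\langle w_n,u\rangle\ge\alpha(1+\varepsilon)^{\alpha-1}.$$
As $\varepsilon$ is arbitrary, the two bounds force $w_n\to\alpha u$. We also have $z_n/h(n)\to u$.

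If $h(t)/\sqrt t\to\infty$, this is (II). If $h(t)/\sqrt t$ has a finite limit $l$, then $\alpha=\frac12$ and (I) holds with $\beta=lu$. □

**Remark 2.4.** For general averaged maps, $z_n/n$ and $z_{n+1}-z_n$ converge to the same vector [14, 5]. This gives no rate when that vector is $0$. When a fixed point exists, $z_{n+1}-z_n=o(1/\sqrt n)$ [9].

The idea of building an approximate orbit in a real closed field of series is due to Bewley and Kohlberg [7]. They approximated the values of stochastic games within $O(\log n)$ by series in fractional powers of $n$. See Neyman [13] for the convergence of $z_n/n$ for semialgebraic nonexpansive maps. Our proof of Proposition 2.3 uses a bounded error, which is the reason for the iterated logarithms. Coarsening a valuation, as in Step 2, is a standard device of [2].

## 3. Splitting schemes and variational sums

Let $A_1,\dots,A_k$, $k\ge2$, be maximal monotone operators on $X$, and let $\mathbf A=A_1\times\dots\times A_k$. Real matrices act on powers of $X$ in the usual way.

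An *averaged scheme* is given by a $\nu\times k$ matrix $M$ and a lower triangular $k\times k$ matrix $Q$ such that, with $\mathbf 1=(1,\dots,1)^\top$ and some $\theta>0$,
$$\ker M=\mathbb R\mathbf 1,\qquad \mathbf 1^\top Q\mathbf 1=0,\qquad Q+Q^\top-(1+\theta)M^\top M\ \text{ is positive semidefinite}.$$
The diagonal entries of $Q$ are then positive. So for $z\in X^\nu$, the inclusion $M^\top z-Q\mathbf x\in\mathbf A\mathbf x$ has a unique solution $\mathbf x(z)$, obtained by evaluating one resolvent of each $A_i$ in turn. From any $z_0$, the scheme generates

$$\mathbf x_n=\mathbf x(z_n),\qquad \mathbf a_n=M^\top z_n-Q\mathbf x_n\in\mathbf A\mathbf x_n,\qquad r_n=M\mathbf x_n,\qquad z_{n+1}=z_n-r_n. \tag{8}$$

Method (2) corresponds to
$$M=\sqrt{\rho/\gamma}\,\begin{pmatrix}1&-1\end{pmatrix},\qquad Q=\frac1\gamma\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad \zeta_n=\sqrt{\gamma\rho}\,z_n.$$
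By [1, Theorem 4.5], every averaged frugal resolvent splitting with minimal lifting takes the form (8) after a change of variables.

The seminorms $\|M\mathbf x\|$ and $\operatorname{diam}\mathbf x$ are equivalent. Moreover $\langle Q\mathbf x,\mathbf x\rangle\ge0$. Since $\langle Q\hat x,\hat y\rangle=0$ for all $x,y\in X$, we also have

$$|\langle Q\mathbf x,\mathbf y\rangle|\le C\big(\|M\mathbf x\|\,\|\mathbf y\|+\|\mathbf x\|\,\|M\mathbf y\|\big). \tag{9}$$

**Proposition 3.1.** *The map $z\mapsto\mathbf x(z)$ is Lipschitz, and $Tz=z-M\mathbf x(z)$ is averaged. Both maps are semialgebraic if the $A_i$ are.*

**Proof.** Both maps are built from resolvents and linear maps, so only (4) needs proof. Let $\Delta=\mathbf x(z)-\mathbf x(z')$. Monotonicity of $\mathbf A$ gives
$$\langle z-z',M\Delta\rangle\ge\langle Q\Delta,\Delta\rangle\ge\tfrac{1+\theta}2\|M\Delta\|^2,$$
which is (4). □

We call the family $\{A_1,\dots,A_k\}$ *feasible* if there are $q\in X$ and $C$ such that

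$$\langle a,x-q\rangle\ge-C(1+\|x\|)\qquad\forall (x,a)\in A_i,\ \forall i. \tag{10}$$

By monotonicity, this holds whenever the domains of the $A_i$ have a common point $q$.

For $w\in X$ and $t>0$, Minty's theorem gives a unique solution $\mathbf y=\mathbf y_t(w)$ of the penalized inclusion

$$\mathbf b:=\tfrac1k(\hat w-\mathbf y)-tM^\top M\mathbf y\in\mathbf A\mathbf y. \tag{11}$$

**Proposition 3.2.** *Let $A_1,\dots,A_k$ be semialgebraic maximal monotone operators.*

(a) *If the family is feasible, there is a maximal monotone operator $S\supset A_1+\dots+A_k$ such that, for every $w$, as $t\to\infty$,*
$$\mathbf y_t(w)\to(J_Sw,\dots,J_Sw),\qquad M\mathbf y_t(w)=O(1/\sqrt t).$$

(b) *Suppose $A_i=F_i+\partial f_i$, where the $F_i:X\to X$ are continuous and monotone, and the $f_i$ are lower semicontinuous and convex with $\bigcap_i\operatorname{dom}f_i\neq\emptyset$. Then the family is feasible and $S=\sum_iF_i+\partial(\sum_if_i)$.*

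(c) *If $k=2$ and the family is feasible, $S$ is the variational sum of $A_1$ and $A_2$ in the sense of [4].*

**Proof.** (a) By (10) and (11),
$$\tfrac1k\langle\hat w-\mathbf y,\mathbf y-\hat q\rangle-t\|M\mathbf y\|^2\ge-C(1+\|\mathbf y\|).$$
So $\mathbf y_t(w)$ and $t\|M\mathbf y_t(w)\|^2$ are bounded. The curve $t\mapsto\mathbf y_t(w)$ is semialgebraic, so it converges, and its limit has the form $(Pw,\dots,Pw)$.

Apply the monotonicity of $\mathbf A$ to (11) for two points $w,w'$, drop the nonpositive penalty term, and let $t\to\infty$. This gives
$$\langle (w-Pw)-(w'-Pw'),Pw-Pw'\rangle\ge0.$$
Thus $S=\{(Pw,w-Pw)\mid w\in X\}$ is monotone, and it is maximal because $I+S$ is onto. In the same way, $\langle w-Pw-\sum_ia_i,Pw-x\rangle\ge0$ whenever $a_i\in A_ix$ for all $i$. By maximality, $\sum_ia_i\in Sx$.

(b) For $q\in\bigcap_i\operatorname{dom}f_i$ and $(x,a)\in A_i$, we have

$$\langle a,x-q\rangle\ge\langle F_ix,x-q\rangle+f_i(x)-f_i(q). \tag{12}$$

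This implies (10), since $F_i$ is monotone and $f_i$ has an affine minorant. Now apply (12) to each component of (11), add, and let $t\to\infty$. With $p=Pw$, lower semicontinuity yields
$$\Big\langle w-p-\sum_iF_ip,\ p-q\Big\rangle\ge\sum_if_i(p)-\sum_if_i(q).$$
So $S$ is contained in the monotone operator $\sum_iF_i+\partial(\sum_if_i)$, and equality follows from maximality.

(c) The variational sum is the lower limit of the graphs of the sums $(A_1)_\lambda+(A_2)_\mu$ of Yosida approximations, as $(\lambda,\mu)\to0$ with $\lambda,\mu\ge0$ and $\lambda+\mu>0$. It is monotone. It therefore suffices to show that the resolvents of these sums converge pointwise to $P$.

Let $u$ be the value of such a resolvent at $w$. Then $u+a+b=w$, where $a\in A_1x$, $b\in A_2y$, $x=u-\lambda a$ and $y=u-\mu b$. By (10),
$$\langle w-u,u-q\rangle-\lambda\|a\|^2-\mu\|b\|^2\ge-C(1+\|u\|+\lambda\|a\|+\mu\|b\|).$$
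So $u$, $a+b$, $\lambda\|a\|^2$ and $\mu\|b\|^2$ are bounded. With $t=1/(\lambda+\mu)$, it follows that $x-u\to0$ and
$$x=O(1),\qquad a+b+x\to w,\qquad b=O(\sqrt t),\qquad x-y=b/t+O(1/t).$$

Rescaling $t$ in (11), we may assume $\|M\mathbf y\|=\|y_1-y_2\|$. By (a), the same four relations then hold for $(x',y')=\mathbf y_t(w)$ and $(a',b')=\mathbf b$. Hence
$$0\le\langle a-a',x-x'\rangle+\langle b-b',y-y'\rangle=-\|x-x'\|^2-\tfrac1t\|b-b'\|^2+o(1),$$
and $u\to Pw$. □

For every $k$ we call $S$ the *variational sum* of the family. In cases (b) and (c) it does not depend on the scheme. In the other cases it is understood relative to $M$.

## 4. Convergence theorems

Throughout this section, the sequences (8) are generated by any averaged scheme from any starting point. By Proposition 3.1, Section 2 applies to $T$, and $\|r_n\|$ is nonincreasing. We keep the curve $c$ and the cases (I) and (II) of Proposition 2.3. Since $r_n=z_n-z_{n+1}$,

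$$\langle z_n,r_n\rangle\to-\tfrac12\|\beta\|^2\ \text{ in case (I)},\qquad \langle z_n,r_n\rangle\to-\infty\ \text{ in case (II)}. \tag{13}$$

### 4.1. Monotone inclusions

The first theorem needs no structure beyond semialgebraicity and feasibility.

**Theorem 4.1.** *Let $\{A_1,\dots,A_k\}$ be a feasible family of semialgebraic maximal monotone operators on $\mathbb R^d$, with variational sum $S$. Then exactly one of the following holds:*

(a) *$\|x_{i,n}\|\to\infty$ for every $i$;*

(b) *$(\mathbf x_n)$ is bounded, $\operatorname{diam}\mathbf x_n=O(1/\sqrt n)$, and $\operatorname{dist}(x_{i,n},S^{-1}(0))\to0$ for every $i$.*

*If $S^{-1}(0)$ is nonempty and bounded, then* (b) *holds. In particular, if $S$ has a unique zero, every sequence $(x_{i,n})_n$ converges to it.*

**Proof.** The germ $\|\mathbf x(c(t))\|$ belongs to $\mathcal H$, so it has a limit in $[0,\infty]$. By Propositions 2.2 and 3.1, $\mathbf x_n-\mathbf x(c(n))$ is bounded. Hence either $(\mathbf x_n)$ is bounded or $\|\mathbf x_n\|\to\infty$. The second possibility is (a), because $\operatorname{diam}\mathbf x_n$ is bounded.

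Fix $(y,u)\in S$. Put $w=y+u$, $\mathbf y^n=\mathbf y_{2n}(w)$ and $\mathbf g_n=(\hat w-\mathbf y^n)/k$. By Proposition 3.2,
$$\mathbf y^n\to\hat y,\qquad \mathbf g_n\to\hat u/k,\qquad M\mathbf y^n=O(1/\sqrt n).$$
Monotonicity of $\mathbf A$, applied to (8) and (11), gives
$$\langle\mathbf g_n,\mathbf x_n-\mathbf y^n\rangle\le\Gamma_n+\langle Q\mathbf x_n,\mathbf y^n\rangle,\qquad \Gamma_n:=\langle z_n+2nM\mathbf y^n,\ r_n-M\mathbf y^n\rangle.$$
Let $\bar x_n$ be the mean of the components of $\mathbf x_n$. Using (9), we obtain

$$\langle u,\bar x_n-y\rangle\le\Gamma_n+C\|r_n\|+o(1+\|\mathbf x_n\|). \tag{14}$$

In case (I), we have $r_n=O(1/\sqrt n)$ and $z_n=-2nr_n+o(\sqrt n)$, so
$$\Gamma_n=-2n\|r_n-M\mathbf y^n\|^2+o(1)\le o(1).$$
In case (II), $\Gamma_n=-(\alpha+o(1))\|z_n\|^2/n\to-\infty$, while $(r_n)$ is bounded. In both cases,

$$\langle u,\bar x_n-y\rangle\le o(1+\|\mathbf x_n\|)\qquad\forall(y,u)\in S. \tag{15}$$

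Suppose that $(\mathbf x_n)$ is bounded. Then (14) excludes case (II), so $\operatorname{diam}\mathbf x_n=O(1/\sqrt n)$. By (15), each cluster point $x$ of $(\bar x_n)$ satisfies $\langle u,y-x\rangle\ge0$ for all $(y,u)\in S$. As $S$ is maximal, $0\in Sx$. This proves (b).

Finally, suppose that (a) holds and that $0\in Sp$. Let $v$ be a cluster point of $\bar x_n/\|\bar x_n\|$. By (15), $\langle u,v\rangle\le0$ for all $(y,u)\in S$. Hence $\langle u,y-p-sv\rangle\ge0$ for all $s\ge0$. By maximality, $S^{-1}(0)$ contains the ray $p+\mathbb R_+v$, so it is unbounded. □

**Remark 4.2.** The convergence theorem of [12] assumes that the pointwise sum has a zero. Bauschke and Moursi [6] treat convex functions with possibly disjoint domains, assuming that a shifted pointwise sum has a zero. Theorem 4.1 uses neither assumption. Averagedness cannot be omitted: if $\rho=2$, $A_1=0$ and $A_2$ is the normal cone operator of $\{0\}$, then (2) gives $x_{1,n}=(-1)^n\zeta_0$.

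### 4.2. Variational inequalities

The next theorem concerns the problem

$$0\in\sum_iF_i(x)+\partial\Big(\sum_if_i\Big)(x). \tag{16}$$

It includes bilinear zero-sum games whose strategy sets are intersections of closed convex semialgebraic sets, whether or not their relative interiors meet.

**Theorem 4.3.** *Let $F_i:\mathbb R^d\to\mathbb R^d$ be continuous monotone maps and $f_i$ lower semicontinuous convex functions, all semialgebraic, and let $A_i=F_i+\partial f_i$. Suppose that the solution set $Z$ of* (16) *is nonempty and bounded. Then, for every $i$,*
$$\operatorname{dist}(x_{i,n},Z)\to0,\qquad \operatorname{diam}\mathbf x_n=o(1/\sqrt n),\qquad \sum_ja_{j,n}=o(1/\sqrt n),\qquad a_{i,n}=o(\sqrt n).$$
*In particular, $\operatorname{diam}(\mathbf x_n)\|a_{i,n}\|\to0$. Moreover $f_i(x_{i,n})\to f_i(x)$ along any subsequence on which $\mathbf x_n\to\hat x$.*

**Proof.** Since $Z\ne\emptyset$, the domains of the $f_i$ have a common point. By Proposition 3.2 (b) and Theorem 4.1, $(\mathbf x_n)$ is bounded, its components approach $Z$, and case (I) holds.

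Take a subsequence with $\mathbf x_n\to\hat x$. Then $x\in Z$, so each $f_i(x)$ is finite. By (12), (9) and (13), along this subsequence,
$$\sum_i\big(f_i(x_{i,n})-f_i(x)\big)\le\langle\mathbf a_n,\mathbf x_n-\hat x\rangle+o(1)=\langle z_n,r_n\rangle+o(1)\to-\tfrac12\|\beta\|^2.$$
Each term on the left has a nonnegative lower limit. Hence $\beta=0$ and each term tends to $0$.

Now (I) gives $r_n=o(1/\sqrt n)$ and $z_n=o(\sqrt n)$, so $\mathbf a_n=o(\sqrt n)$. Finally $\sum_ja_{j,n}=-\mathbf 1^\top Q\mathbf x_n=O(\|r_n\|)$. □

**Remark 4.4.** When the $F_i$ vanish, every subsequence along which $(\mathbf x_n)$ converges satisfies all the conditions (1). The algorithm thus constructs sequences of the most restrictive kind considered in [11].

### 4.3. Convex minimization

The last theorem requires no boundedness. Put $\Phi(\mathbf x)=\sum_if_i(x_i)$ and
$$p^\star=\inf_{x\in X}\Phi(\hat x),\qquad d^\star=\sup\Big\{-\sum_if_i^*(b_i)\ \Big|\ \sum_ib_i=0\Big\}.$$
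When $p^\star<\infty$, the number $d^\star$ is the limit of $\inf\{\Phi(\mathbf x)\mid\operatorname{diam}\mathbf x\le\delta\}$ as $\delta\searrow0$. So the equality $d^\star=p^\star$ is the global form of the decoupling condition of [11].

**Theorem 4.5.** *Let $f_1,\dots,f_k:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be semialgebraic lower semicontinuous convex functions with $\bigcap_i\operatorname{dom}f_i\ne\emptyset$, and let $A_i=\partial f_i$. Then the following limit exists in $[-\infty,\infty)$, and*
$$d^\star\le\lim_n\sum_if_i(x_{i,n})\le p^\star.$$
*If $d^\star>-\infty$, then $\operatorname{diam}\mathbf x_n=O(1/\sqrt n)$. If $d^\star=p^\star>-\infty$, then $\operatorname{diam}\mathbf x_n=o(1/\sqrt n)$.*

**Proof.** Let $q\in\bigcap_i\operatorname{dom}f_i$. The subgradient inequality, the positivity of $Q$ and (9) give

$$\Phi(\mathbf x_n)\le\Phi(\hat q)+\langle\mathbf a_n,\mathbf x_n-\hat q\rangle\le\Phi(\hat q)+\langle z_n,r_n\rangle+C\|q\|\,\|r_n\|. \tag{17}$$

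If $\sum_ib_i=0$, then $\mathbf b=M^\top w$ for some $w$, and Fenchel's inequality gives

$$\Phi(\mathbf x_n)\ge\langle w,r_n\rangle-\sum_if_i^*(b_i). \tag{18}$$

In case (II), (13) and (17) show that $\Phi(\mathbf x_n)\to-\infty$. Then (18) forces $d^\star=-\infty$, and there is nothing more to prove.

In case (I), $r_n=O(1/\sqrt n)$, and (13), (17) and (18) yield
$$d^\star\le\liminf_n\Phi(\mathbf x_n)\le\limsup_n\Phi(\mathbf x_n)\le p^\star-\tfrac12\|\beta\|^2.$$
If $d^\star=p^\star$ is finite, it follows that $\beta=0$, so $r_n=o(1/\sqrt n)$.

It remains to show that the limit exists in case (I). Put $\tilde{\mathbf x}_n=\mathbf x(c(n))$ and $\tilde{\mathbf a}_n=M^\top c(n)-Q\tilde{\mathbf x}_n\in\partial\Phi(\tilde{\mathbf x}_n)$. With $\Delta_n=\mathbf x_n-\tilde{\mathbf x}_n$, convexity gives
$$\langle\tilde{\mathbf a}_n,\Delta_n\rangle\le\Phi(\mathbf x_n)-\Phi(\tilde{\mathbf x}_n)\le\langle\mathbf a_n,\Delta_n\rangle.$$
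By Proposition 2.2, $\Delta_n=O(1)$. By (I), $M\Delta_n=r_n-G(c(n))=o(1/\sqrt n)$. The sequences $z_n$, $c(n)$, $\mathbf x_n$ and $\tilde{\mathbf x}_n$ are $O(\sqrt n)$, while $M\mathbf x_n$ and $M\tilde{\mathbf x}_n$ tend to $0$. By (9), both outer terms therefore tend to $0$. Since the germ $\Phi(\mathbf x(c(t)))$ belongs to $\mathcal H$, it has a limit, and $\Phi(\mathbf x_n)$ has the same limit. □

**Corollary 4.6.** *Consider a semidefinite program whose primal and dual optimal values are finite and equal. Let $f_1$ be the indicator function of the semidefinite cone, and $f_2$ the linear cost plus the indicator function of the affine constraint set. In method* (2)*, the cost of $x_{2,n}$ converges to the optimal value, and the distance from $x_{2,n}$ to the cone is $o(1/\sqrt n)$.*

**Proof.** Both functions are semialgebraic, $x_{1,n}$ lies in the cone, and $\Phi(\mathbf x_n)$ is the cost of $x_{2,n}$. Apply Theorem 4.5. □

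The limit in Theorem 4.5 can occupy any position in $[d^\star,p^\star]$.

**Example 4.7.** On $\mathbb R^2$, let $f_2$ be the indicator function of $\mathbb R\times\{0\}$. For $0<\eta<1$, let
$$f_1(s,\tau)=\max(-1,-s^\eta\tau^{1-\eta})\quad\text{if } s,\tau\ge0,$$
and $f_1=\infty$ elsewhere. Then $p^\star=0$ and $d^\star=-1$, so case (I) holds.

Run (2) with $\rho=1$, and write $x_{1,n}=(s_n,\tau_n)$ and $a_{1,n}=-(\mu_n,\lambda_n)$. A direct computation gives
$$\zeta_{n+1}=(s_n,-\gamma\lambda_n),\qquad \zeta_{n+1}-\zeta_n=(\gamma\mu_n,-\tau_n).$$
By (I), $s_n=O(\sqrt n)$ and $\tau_n=O(1/\sqrt n)$. Moreover $s_n\tau_n$ and $\gamma^2\mu_n\lambda_n$ have a common limit $h^2$, with $h\ge0$.

If $\eta=\frac13$, then $s_n^\eta\tau_n^{1-\eta}=O(n^{-1/6})$. So the values converge to $p^\star=0$, for every $\gamma$ and every starting point.

If $\eta=\frac12$, a subgradient $-(\mu,\lambda)$ of $f_1$ at $(s,\tau)$ satisfies:

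- $\mu\lambda\ge\frac14$ when $s\tau<1$;
- $\mu\lambda\le\frac14$ when $s\tau>0$;
- $\mu\lambda=0$ when $s\tau>1$.

The third property gives $h\le1$. If $h<1$, the first gives $h\ge\gamma/2$, so $h>0$ in all cases. The second then gives $h\le\gamma/2$. Hence $h=\min(1,\gamma/2)$, and the values converge to $-\min(1,\gamma/2)$.

**Remark 4.8.** For two convex functions with $d^\star=p^\star$ finite and no primal-dual solution, Ryu, Liu and Yin [15, Theorems 6 and 7] proved that the Cesàro means of the values converge to $p^\star$, and that the lower limit of the values is $p^\star$. They do not assume semialgebraicity. Under that assumption, Theorem 4.5 gives convergence of the values themselves, and it also covers duality gaps. They further conjectured that the method necessarily fails when $d^\star<p^\star$. The case $\eta=\frac13$ of Example 4.7 disproves this conjecture: the iterates are asymptotically feasible and optimal in spite of the gap.
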